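# Primal Convergence Rates of the Proximal Augmented Lagrangian Method: Lower Bounds and Thresholds for Penalty Growth

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov and Solodov proved that, under second-order sufficiency, the proximal augmented Lagrangian method converges locally at a linear, superlinear or quadratic primal-dual rate, depending on the penalty parameters $c_k$. Without the proximal term, and with exact subproblem solutions, such quotient rates are known to hold for the primal sequence alone. We show that with the proximal term all three can fail for the primal sequence, even with exact solutions of convex subproblems. For the exact method, we then determine how fast prescribed parameters must grow to give a primal superlinear rate from almost every starting point near the solution. Here we assume second-order sufficiency and strict complementarity, but no constraint qualification. For data with Lipschitz second derivatives, $\sum 1/c_k<\infty$ is sufficient. Among nondecreasing sequences it is also necessary, on every nondegenerate linear program whose active constraint matrix has simple singular values. For data with Lipschitz first derivatives, geometric growth with a large enough ratio is sufficient, and no single ratio serves all problems. In the smoother case, we also characterize the solutions at which no convergent sequence with $c_k\to\infty$ is exceptional. Finally, under second-order sufficiency alone, a randomized penalty rule almost surely gives primal Q-order at least $4/3$ from every nearby starting point.

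**Keywords** Proximal method of multipliers · Primal rate of convergence · Superlinear convergence · Lower bounds · Penalty parameter · Second-order sufficiency

**Mathematics Subject Classification** 90C30 · 65K05 · 90C05

## 1 Introduction

This paper deals with the problem

$$\text{minimize } f(x)\ \text{ subject to } h(x)=0,\ g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ are always assumed to have Lipschitz-continuous first derivatives near a stationary point $\bar x$. Its Lagrangian and augmented Lagrangian are

$$L(x,\lambda,\mu)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle,$$

$$L_c(x,\lambda,\mu)=f(x)+\frac1{2c}\left(\|\lambda+ch(x)\|^2+\|\max\{0,\mu+cg(x)\}\|^2\right).$$

From an iterate $u^k=(x^k,\lambda^k,\mu^k)$ and a parameter $c_k>0$, the exact proximal augmented Lagrangian method of Rockafellar [12] computes $u^{k+1}$ by

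$$\frac{\partial L_{c_k}}{\partial x}(x^{k+1},\lambda^k,\mu^k)+\frac1{c_k}(x^{k+1}-x^k)=0, \tag{2}$$

$$\lambda^{k+1}=\lambda^k+c_kh(x^{k+1}),\qquad \mu^{k+1}=\max\{0,\mu^k+c_kg(x^{k+1})\}. \tag{3}$$

Deleting the second term in (2) gives the basic method. With $\mathcal M(\bar x)$ denoting the set of Lagrange multipliers, the primal, dual and primal-dual errors are

$$p_k=\|x^k-\bar x\|,\qquad d_k=\operatorname{dist}((\lambda^k,\mu^k),\mathcal M(\bar x)),\qquad \Delta_k=p_k+d_k .$$

We begin by recalling what is known about these errors. The classical theory of the basic method [3] gives a quotient (Q) rate for $d_k$, but only a root (R) rate for $p_k$. Fernández and Solodov [5] obtained Q-rates for $\Delta_k$ under the second-order sufficient condition (SOSC) alone. They also showed that, for the exact method, $p_k$ has the same Q-order as $\Delta_k$. For extensions of the primal-dual theory to composite problems, see [6].

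For the proximal method, linear convergence under the linear independence constraint qualification was proved in [15, 16]. Izmailov and Solodov [9] removed the constraint qualification and the need for second derivatives. Under SOSC, they show that $\Delta_k$ tends to zero Q-linearly for large $c_k$, Q-superlinearly if $c_k\to\infty$, and Q-quadratically if $1/c_k=O(\Delta_k)$. They count the primal Q-rate among the advances in the theory of the basic method, but their theorems for the proximal method are primal-dual. These theorems imply R-rates for $p_k$. We ask how far they can be strengthened to Q-rates.

In general, none of the three rates can be so strengthened. The linear and superlinear rates fail on every nondegenerate linear program whose active constraint matrix has simple singular values (Theorem 3.1). The quadratic rate fails on a strongly convex quadratic program (Proposition 3.1).

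The superlinear rate can be recovered for almost all starting points near the solution, and our main results say at what cost. Assume SOSC and strict complementarity, and let $\{c_k\}$ be fixed in advance.

- If the data have Lipschitz second derivatives, then $\sum1/c_k<\infty$ suffices (Theorem 4.2). On the linear programs just mentioned, this condition is also necessary for nondecreasing $\{c_k\}$.
- Under the smoothness assumed in [9], geometric growth with a problem-dependent ratio suffices (Theorem 4.1). Every given ratio fails for some problem, on an open cone of starting points (Theorem 3.2).

Thus the reduction in smoothness, which costs nothing in the primal-dual rates of [9], changes the primal answer substantially. In the smoother case, Theorem 4.3 gives a spectral criterion for the absence of exceptional sequences. Without strict complementarity, Theorem 5.1 restores a primal superlinear rate by randomizing the penalty parameter.

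The closest negative result we know is that of Wu, Wang and Hu [14] for stabilized sequential quadratic programming. They construct a regular problem and a curve of starting points for which primal Q-superlinear convergence fails. Spiraling caused by complex eigenvalues is familiar for splitting methods [1, 4], and Theorem 3.1(a) is an instance of that mechanism. Our analysis of growing parameters borrows two classical ideas: linearization of contractions by a limit of iterates [13], and the Borel–Cantelli treatment of shrinking targets [10]. We are not aware of earlier growth conditions of the present kind for primal Q-rates.

Section 2 collects what we need from [9], and Section 3 contains the lower bounds. Section 4 gives the positive results under strict complementarity, and Section 5 those under SOSC alone.

All norms are Euclidean or induced by Euclidean norms, and "almost every" refers to Lebesgue measure. A sequence $t_k\to0$ of nonnegative numbers converges Q-superlinearly if $t_{k+1}=o(t_k)$. For $t>0$ we set $t/0=+\infty$.

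## 2 Preliminaries

Let $A=\{i\mid g_i(\bar x)=0\}$. The set $\mathcal M(\bar x)$ consists of the pairs $(\lambda,\mu)$ such that

$$\frac{\partial L}{\partial x}(\bar x,\lambda,\mu)=0,\qquad\mu\ge0,\qquad\mu_i=0\ \ \forall\, i\notin A.$$

Fix $(\bar\lambda,\bar\mu)\in\mathcal M(\bar x)$ and put $\bar u=(\bar x,\bar\lambda,\bar\mu)$. *Strict complementarity* means that $\bar\mu_i>0$ for all $i\in A$. As in [9], SOSC at $\bar u$ means that

$$\langle H\xi,\xi\rangle>0\qquad\forall\,H\in\partial_x\frac{\partial L}{\partial x}(\bar u),\quad\forall\,\xi\in C(\bar x)\setminus\{0\}. \tag{4}$$

Here $\partial_x$ is the Clarke generalized Jacobian with respect to $x$, and

$$C(\bar x)=\{\xi\mid h'(\bar x)\xi=0,\ g_A'(\bar x)\xi\le0,\ \langle f'(\bar x),\xi\rangle\le0\}.$$

For $u=(x,\lambda,\mu)$, define $\Delta(u)=\|x-\bar x\|+\operatorname{dist}((\lambda,\mu),\mathcal M(\bar x))$ and the residual

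$$\rho(u)=\left\|\left(\frac{\partial L}{\partial x}(u),\ h(x),\ \min\{\mu,-g(x)\}\right)\right\|.$$

Under SOSC,

$$\Delta(u)=O(\rho(u)),\qquad\rho(u)=O(\Delta(u))\qquad\text{as }u\to\bar u. \tag{5}$$

The first estimate is the error bound of [8] (see [9, Section 3]), and the second follows from Lipschitz continuity.

**Proposition 2.1** *Let SOSC (4) hold. For every $\sigma>0$ large enough there is $K\ge1$ with the following property. If $u^k$ is close enough to $\bar u$ and $c_k$ is large enough, then there exists $u^{k+1}$ satisfying (2), (3) and*

$$\|u^{k+1}-u^k\|\le\sigma\Delta_k. \tag{6}$$

*Every such $u^{k+1}$ satisfies*

$$\Delta_{k+1}\le K\Delta_k/c_k. \tag{7}$$

*Proof* Existence is contained in [9, Theorem 4.3] with zero tolerance. The bound on the dual part of the step is estimate (58) in the proof of [9, Theorem 3.3].

Relations (2) and (3) can be written as

$$\frac{\partial L}{\partial x}(u^{k+1})=\frac{x^k-x^{k+1}}{c_k},\qquad h(x^{k+1})=\frac{\lambda^{k+1}-\lambda^k}{c_k},$$

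$$\min\left\{\mu^{k+1},\,-g(x^{k+1})+\frac{\mu^{k+1}-\mu^k}{c_k}\right\}=0 .$$

Hence $\rho(u^{k+1})\le\|u^{k+1}-u^k\|/c_k$, and (7) follows from (5) and (6). □

Fix such a $\sigma\ge3$. We call $\{u^k\}$ a *local sequence* if it satisfies (2), (3) and (6) for all $k$, with $c_k\ge\bar c$ and with $u^0$ in a neighborhood $\mathcal U$ of $\bar u$. In every statement about local sequences, $\bar c$ is taken large enough and $\mathcal U$ small enough, depending only on the problem, $\bar u$ and $\sigma$.

For $\bar c\ge2K$, (6) and (7) give $\Delta_{k+1}\le\Delta_k/2$ and $\sum\|u^{k+1}-u^k\|\le2\sigma\Delta_0$. Therefore local sequences exist, remain as close to $\bar u$ as we wish, and converge to points of $\{\bar x\}\times\mathcal M(\bar x)$. By (3), they satisfy

$$\mu^k\ge0,\qquad\mu_i^k=0\ \ \forall\, i\notin A\qquad(k\ge1). \tag{8}$$

Under strict complementarity we also have $\mu^k_A>0$. With $F=(h,g_A)$ and $y=(\lambda,\mu_A)$, the iteration then reads

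$$x^k=x^{k+1}+c_k\left(f'(x^{k+1})+F'(x^{k+1})^\top y^{k+1}\right),\qquad y^k=y^{k+1}-c_kF(x^{k+1}). \tag{9}$$

We write $G=F'(\bar x)$ and $\bar y=(\bar\lambda,\bar\mu_A)$.

## 3 Lower Bounds on the Primal Rate

All problems in this section satisfy the linear independence constraint qualification and the strong form of SOSC. They are therefore covered even by [9, Theorem 4.1], which has the strongest hypotheses in that paper.

We call a linear program *nondegenerate* at $\bar u$ if $G$ is square and nonsingular and strict complementarity holds. Started near $\bar u$, the basic method solves such a problem in two iterations.

**Theorem 3.1** *Let (1) be a linear program that is nondegenerate at $\bar u$, and let the singular values of $G$ be simple. Then local sequences have the following properties.*

*(a) For all but countably many $c\ge\bar c$, if $c_k\equiv c$ and $(x^0,y^0)\ne(\bar x,\bar y)$, then*

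$$\limsup_{k\to\infty}\frac{p_{k+j}}{p_k}=+\infty\qquad\text{for every } j\ge1 .$$

*(b) If $\{c_k\}$ is a fixed nondecreasing sequence with $\sum1/c_k=\infty$, then for almost every $u^0\in\mathcal U$,*

$$\limsup_{k\to\infty}\frac{p_{k+1}}{p_k}\ge\frac12 .$$

*(c) For the rule $c_k=1/\rho(u^k)$, under which $\Delta_{k+1}=O(\Delta_k^2)$, there are starting points arbitrarily close to $\bar u$ for which $p_{2k+1}/p_{2k}\to1$.*

*Each assertion also holds with $d_k$ in place of $p_k$.*

*Proof* Let $s_1<\dots<s_n$ be the singular values of $G$. Let $x_j$ and $y_j$ be the coordinates of $x-\bar x$ and $y-\bar y$ in the bases of right and left singular vectors, and put $\zeta_j=y_j+\mathrm i x_j\in\mathbb C$. Then (9) becomes

$$\zeta_j^k=(1+\mathrm i c_ks_j)\,\zeta_j^{k+1}. \tag{10}$$

Replacing $\zeta_j$ by $\mathrm i\zeta_j$ preserves (10) and exchanges the primal and dual errors. It is thus enough to consider $p_k$.

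Take the least $j$ with $\zeta_j^0\ne0$. Write $s=s_j$, $\zeta^0_j=r_0e^{\mathrm i\psi_0}$ and $\delta_k=\arctan(1/(c_ks))$. For large $\bar c$ we have $\delta_k\le\pi/4$. By (10),

$$\zeta_j^k=r_ke^{\mathrm i\varphi_k},\qquad r_{k+1}=r_k\sin\delta_k,\qquad\varphi_k=\psi_k-\frac{k\pi}2,\qquad\psi_{k+1}=\psi_k+\delta_k. \tag{11}$$

For $s'>s$, the quotient $(1+c^2s^2)/(1+c^2s'^2)$ is less than 1 and decreases in $c$. Hence there is $\kappa\in(0,1)$, independent of the starting point, such that

$$r_k|\sin\varphi_k|\le p_k\le r_k\left(|\sin\varphi_k|+O(\kappa^k)\right). \tag{12}$$

(a) Exclude the countably many $c$ for which one of $\arctan(cs_1),\dots,\arctan(cs_n)$ is a rational multiple of $\pi$. Then $\varphi_k=\psi_0-k\alpha$ with $\alpha/\pi$ irrational, so $\sin\varphi_k\to0$ along a subsequence. Along it, (12) gives $p_k/r_k\to0$. On the other hand, for every $j\ge1$,

$$p_{k+j}/r_k\to(\sin\delta_0)^j|\sin j\alpha|>0.$$

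(b) We may assume that $\zeta_1^0\neq0$, so that $s=s_1$. The sequence $\{\delta_k\}$ is nonincreasing, and $\psi_k\to\infty$. Call an even index $k$ a *crossing* if $[\psi_k,\psi_{k+2})$ contains a multiple of $\pi$. There are infinitely many crossings.

At a crossing, this multiple of $\pi$ is within $2\delta_k$ of $\psi_k$ and within $\delta_k$ of $\psi_{k+1}$. By (11) and (12),

$$p_k\le r_k\left(\sin2\delta_k+O(\kappa^k)\right),\qquad p_{k+1}\ge r_k\sin\delta_k\cos\delta_k=\frac{r_k}2\sin2\delta_k .$$

A given even $k$ is a crossing for a set of $\psi_0\in[0,2\pi)$ of measure at most $4\delta_k$. By the Borel–Cantelli lemma, for almost every $\psi_0$ only finitely many crossings satisfy $\delta_k\le\kappa^{k/2}$. Along the remaining crossings $\kappa^k=o(\delta_k)$, and the assertion follows.

(c) Take $\mu_i^0=0$ for $i\notin A$, $\zeta_j^0=0$ for $j\ge2$, and $r_0>0$ small. Then $\rho(u^k)=s_1r_k$, so that $\tan\delta_k=r_k$. By (11), the numbers $\delta_k$ do not depend on $\psi_0$, and they tend to zero quadratically. Choose $\psi_0=-\sum_{k\ge0}\delta_k$. Then $\psi_k=-\delta_k(1+o(1))$, and along even $k$,

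$$\frac{p_{k+1}}{p_k}=\frac{\sin\delta_k\,|\cos\psi_{k+1}|}{|\sin\psi_k|}\to1 .\qquad\square$$

The next example shows that no prescribed growth of $c_k$ removes all exceptional starting points. It also shows that the quadratic rate can be lost from every starting point other than the solution.

**Proposition 3.1** *Consider the method (2), (3) for the problem*

$$\text{minimize } x^2/4\ \text{ subject to } x=0. \tag{13}$$

*(a) For every fixed sequence $c_k\to\infty$, there is a dense $G_\delta$ set of starting points for which $\limsup p_{k+1}/p_k=+\infty$.*

*(b) If $(x^0,\lambda^0)\ne0$, $c_k\to\infty$ and $c_k=O(1/\Delta_k)$, then $\limsup p_{k+1}/p_k^2=+\infty$. This applies, in particular, to $c_k=1/\rho(u^k)$.*

*Proof* Let $\nu=e^{\mathrm i\alpha}$, $\alpha\in(0,\pi)$, solve $\nu^2-\nu/2+1=0$. Since $\nu+\bar\nu=1/2$ is not an algebraic integer, $\alpha/\pi$ is irrational. For $\zeta=\lambda+\nu x$, the iteration is $\zeta^k=(1+c_k\nu)\zeta^{k+1}$, and $x=\operatorname{Im}\zeta/\sin\alpha$.

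The increments of $\varphi_k=\arg\zeta^k$ tend to $-\alpha$. Thus $\varphi_{k+j}-\varphi_k\to-j\alpha$ for each $j$, and consequently every tail of $\{\varphi_k\}$ is dense modulo $\pi$.

(a) By this density, for each $N$ the nonzero starting points with $x^k=0$ for some $k\ge N$ are dense in $\mathbb R^2$. For these points $x^{k+1}\ne0$, since $1+c_k\nu$ is not real. Hence the open set of starting points with $p_{k+1}>Np_k$ for some $k\ge N$ is dense. It remains to intersect these sets over $N$ and apply Baire's theorem.

(b) Along a subsequence with $\sin\varphi_k\to0$, we have $p_k=o(|\zeta^k|)$ and $c_kp_{k+1}/|\zeta^k|\to1$. Since $c_k=O(1/|\zeta^k|)$, the quotient $p_{k+1}/|\zeta^k|^2$ stays away from zero along this subsequence. □

In Theorem 3.1(b), superlinear convergence fails because $c_k$ grows slowly. If $f$ is only once differentiable, as [9] permits, it can also fail for the usual rules that multiply $c_k$ by a constant.

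**Theorem 3.2** *Let $\gamma\ge1$ and $\Lambda=2\gamma^3$, and consider the problem*

$$\text{minimize } -\frac\Lambda2(\max\{0,x\})^2-\frac1{2\Lambda}(\min\{0,x\})^2\ \text{ subject to } x=0. \tag{14}$$

*There exist $\bar c>0$ and $q>0$ with the following property. For every $\{c_k\}\subset[\bar c,\infty)$ with $1/\gamma\le c_{k+1}/c_k\le\gamma$, and every starting point with $\lambda^0<-|x^0|$, the iterates (2), (3) satisfy*

$$\liminf_{j\to\infty}\frac{p_{3j+1}}{p_{3j}}\ge q .$$

*Proof* For $c_k>\Lambda$ the subproblem is strongly convex. With $\epsilon_k=1/c_k$, the iteration is

$$(x^{k+1},\lambda^{k+1})=\frac{\epsilon_k}{1+\phi\epsilon_k+\epsilon_k^2}\left(\epsilon_kx^k-\lambda^k,\ x^k+(\phi+\epsilon_k)\lambda^k\right), \tag{15}$$

where $\phi=-\Lambda$ if $\epsilon_kx^k-\lambda^k\ge0$, and $\phi=-1/\Lambda$ otherwise. The scalar factor is positive.

Suppose that $(x^{3j},\lambda^{3j})$ is a positive multiple of $(t_j,-1)$ with $|t_j|\le1$, as is the case for $j=0$. For large $\bar c$, the next step uses $\phi=-\Lambda$, and the one after it uses $\phi=-1/\Lambda$. The next three iterates are therefore positive multiples of

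$$(1,\ \Lambda+t_j)+O(\epsilon_{3j}),\qquad\left(-\Lambda-t_j,\ -\frac{t_j}\Lambda\right)+O(\epsilon_{3j}),$$

$$\left(\frac{t_j}\Lambda,\ -\Lambda-\Big(1+\frac\phi\Lambda\Big)t_j\right)+O(\epsilon_{3j}).$$

Here the constants depend only on $\gamma$, and $\phi$ is the value used in the third step.

For either value of $\phi$ we have $0\le1+\phi/\Lambda<1$, so that $\Lambda+(1+\phi/\Lambda)t_j\ge1$. Hence, for large $\bar c$, the iterate $(x^{3j+3},\lambda^{3j+3})$ is a positive multiple of $(t_{j+1},-1)$, where

$$|t_{j+1}|\le|t_j|/\Lambda+C\epsilon_{3j}\le1 \tag{16}$$

and $C>0$ depends only on $\gamma$. By induction, (16) holds for all $j$.

Put $\tau_j=c_{3j}|t_j|$. Since $c_{3j+3}\le\gamma^3c_{3j}$, (16) gives $\tau_{j+1}\le\tau_j/2+C\gamma^3$. Thus $\limsup\tau_j\le2C\gamma^3$. Finally, by (15),

$$\frac{p_{3j+1}}{p_{3j}}=\frac{1+\epsilon_{3j}t_j}{(1-\Lambda\epsilon_{3j}+\epsilon_{3j}^2)\,\tau_j}\ge\frac1{2\tau_j},$$

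and we can take $q=1/(4C\gamma^3)$. □

After rescaling, the limit of (15) as $\epsilon_k\to0$ is a piecewise linear area-preserving map of the family studied in [11]. The two curvatures in (14) are chosen so that this map has an attracting cycle of rays, one of which lies on the line $x=0$.

## 4 Primal Superlinear Convergence under Strict Complementarity

Throughout this section, SOSC and strict complementarity hold at $\bar u$. No constraint qualification is assumed, so $G$ may have any rank. To simplify notation, let $\bar x=0$.

We first separate the directions along the multiplier set from the others. Set

$$V=\mathbb R^n\times\operatorname{im}G,\qquad W=\ker G^\top,$$

and let $P$ be the orthogonal projector onto $\operatorname{im}G$. Write $y=\bar y+\eta+w$ with $\eta\in\operatorname{im}G$ and $w\in W$, and put $v=(x,\eta)\in V$. Then (9) takes the form

$$v^k=v^{k+1}+c_k\Psi(v^{k+1},w^{k+1}),\qquad w^k=w^{k+1}+c_k\Theta(v^{k+1}), \tag{17}$$

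where

$$\Psi(v,w)=\left(f'(x)+F'(x)^\top(\bar y+\eta+w),\ -PF(x)\right),\qquad\Theta(v)=-(I-P)F(x).$$

Near $\bar y$, the multiplier set corresponds to $\bar y+W$. Hence $d_k=\|\eta^k\|$ for $k\ge1$. With $\Pi_k=c_0\cdots c_{k-1}$ and $\Pi_0=1$, (7) gives

$$\|v^k\|\le\Delta_k\le\Delta_0K^k/\Pi_k. \tag{18}$$

Both $\Psi$ and $\Theta$ vanish at $v=0$. Since $G^\top w=0$ and $(I-P)G=0$, there is $\ell>0$ such that

$$\begin{aligned}\|\Psi(v,w)-\Psi(\tilde v,\tilde w)\|&\le\ell\left(\|v-\tilde v\|+t\|w-\tilde w\|\right),\\ \|\Theta(v)-\Theta(\tilde v)\|&\le\ell t\|v-\tilde v\|\end{aligned} \tag{19}$$

whenever $\|v\|,\|\tilde v\|\le t$, and $t$, $w$, $\tilde w$ are small.

Relation (17) gives each iterate explicitly in terms of the next one. We shall therefore estimate sets of bad starting points by running the method backward.

**Theorem 4.1** *Let SOSC and strict complementarity hold at $\bar u$. Then there exists $\gamma>1$ with the following property. For every fixed $\{c_k\}\subset[\bar c,\infty)$ with $c_k/\gamma^k\to\infty$, and for almost every $u^0\in\mathcal U$, every local sequence starting at $u^0$ satisfies $p_{k+1}=o(p_k)$ and $d_{k+1}=o(d_k)$.*

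*Proof* Take $\varepsilon\in(0,1]$ such that (19) holds for $t,\|w\|,\|\tilde w\|\le\varepsilon$. Take $\mathcal U$ so small that $\Delta_0\le\varepsilon$ and $\|w^k\|\le\varepsilon$ for all $k$. Set $\varepsilon_k=\varepsilon K^k/\Pi_k$ and $z^k=v^k/\varepsilon_k$. By (18), all pairs $(z^k,w^k)$ lie in

$$D=\{(z,w)\in V\times W\mid\|z\|\le1,\ \|w\|\le\varepsilon\}.$$

By (17), $(z^k,w^k)$ is the image of $(z^{k+1},w^{k+1})$ under the mapping

$$(z,w)\mapsto\left(\frac K{c_k}z+\frac K{\varepsilon_{k+1}}\Psi(\varepsilon_{k+1}z,w),\ \ w+c_k\Theta(\varepsilon_{k+1}z)\right).$$

Since $c_k\varepsilon_{k+1}^2\le K$, (19) shows that these mappings have a common Lipschitz constant $\ell_1\ge1$ on $D$, independent of $k$ and of the penalty parameters.

Let $N=\dim(V\times W)$ and $\gamma=2\ell_1^N$. The points of $D$ at which the $x$-part of $z$ has norm at most $\gamma^{-k}$ form a set of measure $O(\gamma^{-k})$. Each backward step multiplies outer measure by at most $\ell_1^N$. Hence the starting points of local sequences with $p_k\le\gamma^{-k}\varepsilon_k$ form a set of outer measure $O(2^{-k})$.

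By the Borel–Cantelli lemma, for almost every starting point we have $p_k>\gamma^{-k}\varepsilon_k$ for all large $k$. Since $p_{k+1}\le\varepsilon_{k+1}=K\varepsilon_k/c_k$, it follows that $p_{k+1}/p_k\le K\gamma^k/c_k\to0$.

If $G\ne0$, the same argument applies to the $\eta$-part of $z$. If $G=0$, then $d_k=0$ for all $k\ge1$. □

By Theorem 3.2, $\gamma$ cannot be chosen independently of the problem.

For the rest of this section, let $f$, $h$ and $g$ have Lipschitz-continuous second derivatives near $\bar x$. Let $H(w)$ be the Hessian of $f+\langle\bar y+w,F\rangle$ at $\bar x$, and define $J(w):V\to V$ by

$$J(w)(x,\eta)=(H(w)x+G^\top\eta,\ -Gx). \tag{20}$$

The operator $J(0)$ is nonsingular. Indeed, if $J(0)(x,\eta)=0$, then $x\in\ker G=C(\bar x)$ and $\langle H(0)x,x\rangle=0$. By SOSC, $x=0$, and then $\eta\in\operatorname{im}G\cap\ker G^\top=\{0\}$.

The remainder $R(v,w)=\Psi(v,w)-J(w)v$ vanishes at $v=0$. In the setting of (19), and after increasing $\ell$ if necessary,

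$$\|R(v,w)-R(\tilde v,\tilde w)\|\le\ell\left(t\|v-\tilde v\|+t^2\|w-\tilde w\|\right). \tag{21}$$

Define

$$T_k(w)=J(w)+I/c_k,\qquad S_k(w)=T_0(w)\cdots T_{k-1}(w),\qquad S_0(w)=I.$$

For a fixed $w$, all these operators commute. Choose $\varepsilon\in(0,1]$ and $M\ge1$ such that (19) and (21) hold for $t,\|w\|,\|\tilde w\|\le2\varepsilon$, and such that $\|T_k(w)\|\le M$ and $\|T_k(w)^{-1}\|\le M$ whenever $\|w\|\le2\varepsilon$ and $c_k\ge\bar c$.

The following lemma reduces the iteration to a linear one in a way that respects null sets.

**Lemma 4.1** *Under the stated assumptions, there is $C>0$ such that the following holds for every fixed $\{c_k\}\subset[\bar c,\infty)$. Each local sequence can be assigned a pair $(a,w^*)\in V\times W$, with $\|a\|\le1$ and $w^*=\lim w^k$, so that:*

*(a) For all $k$,*

$$\Pi_kv^k=S_k(w^*)^{-1}(a+e^k),\qquad\|e^k\|\le C^{k+1}\|a\|/\Pi_{k+1}. \tag{22}$$

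*(b) Any two local sequences satisfy $\|(v^0,w^0)-(\tilde v^0,\tilde w^0)\|\le2\|(a,w^*)-(\tilde a,\tilde w^*)\|$.*

*(c) Every pair $(a,0)$ with $a$ small enough is assigned to some local sequence.*

*Proof* For a local sequence, set $a^k=\Pi_kS_k(w^k)v^k$, so that $a^0=v^0$. By (18), for small $\mathcal U$,

$$(a^k,w^k)\in D_k=\{(a,w)\mid\|a\|\le(MK)^k,\ \|w\|\le\varepsilon\}.$$

In these variables, (17) reads $(a^k,w^k)=\Gamma_k(a^{k+1},w^{k+1})$. Here $\Gamma_k(a,w)=(a^-,w^-)$ is defined on $D_{k+1}$ by

$$\begin{gathered}v=S_{k+1}(w)^{-1}a/\Pi_{k+1},\qquad w^-=w+c_k\Theta(v),\\ a^-=a+\left(S_k(w^-)-S_k(w)\right)S_k(w)^{-1}a+\Pi_{k+1}S_k(w^-)R(v,w).\end{gathered} \tag{23}$$

We first show that $\Gamma_k$ is close to the identity. Say that mappings defined on the sets $D_{k+1}$ have *size* $t_k$ if their norms and Lipschitz constants are at most $C^{k+1}t_k$, for some $C$ independent of $k$ and of the penalty parameters. Sizes multiply under products.

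Since $J(\cdot)$ is affine, $S_k(\cdot)$, its inverse, and their first two derivatives are bounded by some $C^{k+1}$ for $\|w\|\le2\varepsilon$. Therefore $v$ in (23) has size $1/\Pi_{k+1}$. In particular, $\|v\|\le\varepsilon$ when $\bar c$ is large. By (19) and (21), $\Theta(v)$ and $R(v,w)$ have size $1/\Pi_{k+1}^2$. Consequently, $w^--w$ has size $1/\Pi_{k+1}$, and $\|w^-\|\le2\varepsilon$ for large $\bar c$. The difference

$$S_k(w^-)-S_k(w)=\int_0^1S_k'(w+t(w^--w))[w^--w]\,dt$$

then also has size $1/\Pi_{k+1}$.

It follows from (23) that $\Gamma_k-\mathrm{id}$ is Lipschitz-continuous on $D_{k+1}$ with a constant $b_k=C_0^{k+1}/\Pi_{k+1}$, and that it vanishes at $a=0$. Take $\bar c\ge5C_0$. Then $b_{k+1}\le b_k/5$ and $\sum b_k\le1/4$, and

$$\|(a^k,w^k)-(a^{k+1},w^{k+1})\|\le b_k\|a^{k+1}\|. \tag{24}$$

By (24), any two of the norms $\|a^k\|$ differ by a factor of at most 2. Hence $(a^k,w^k)$ converges to a pair $(a,w^*)$, with $\|a\|\le2\|v^0\|\le1$ and

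$$\|(a^k,w^k)-(a,w^*)\|\le3b_k\|a\|.$$

Assertion (a) follows, because the vector $e^k$ defined by the equality in (22) is

$$e^k=\left(S_k(w^*)-S_k(w^k)\right)S_k(w^k)^{-1}a^k+a^k-a .$$

Assertion (b) follows by composing the mappings $\Gamma_k$ and passing to the limit, since $\prod(1+b_k)\le2$.

To prove (c), consider the points $z^{k,j}=\Gamma_k\circ\dots\circ\Gamma_{j-1}(a,0)$ for $k\le j$. By backward induction, their first components have norm at most $2\|a\|$ and their second components at most $\|a\|$. They are thus well defined for small $a$. Moreover, $\|z^{k,j+1}-z^{k,j}\|\le2b_j\|a\|$. The limits $(a^k,w^k)=\lim_jz^{k,j}$ therefore exist, obey the recursion given by $\Gamma_k$, and tend to $(a,0)$.

The corresponding pairs $(v^k,w^k)$ satisfy (17) and are $O(\|a\|)$ uniformly in $k$. Setting $\mu_i^k=0$ for $i\notin A$, we obtain a sequence satisfying (2) and (3). For small $a$ and $\bar c\ge 2M$,

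$$\|v^k\|=c_k\|T_k(w^{k+1})v^{k+1}+R(v^{k+1},w^{k+1})\|\ge\frac{c_k}{2M}\|v^{k+1}\|\ge\|v^{k+1}\|,$$

$$\|w^k-w^{k+1}\|\le c_k\ell\|v^{k+1}\|^2\le\|v^k\|.$$

Thus $\|u^{k+1}-u^k\|\le3\Delta_k$, which gives (6). □

**Theorem 4.2** *Let $f$, $h$ and $g$ have Lipschitz-continuous second derivatives near $\bar x$, and let SOSC and strict complementarity hold at $\bar u$. Fix any $\{c_k\}\subset[\bar c,\infty)$ with*

$$\sum_{k=0}^\infty\frac1{c_k}<\infty. \tag{25}$$

*Then, for almost every $u^0\in\mathcal U$, every local sequence starting at $u^0$ satisfies $p_{k+1}=o(p_k)$ and $d_{k+1}=o(d_k)$.*

*Proof* By (25), we can choose $t_k>0$ with $\sum t_k<\infty$ and $c_kt_k\to\infty$. Let $Q(x,\eta)=x$, and put $Q_k(w)=QS_k(w)^{-1}\ne0$. Since the factors of $S_{k+1}(w)$ commute,

$$\|Q_{k+1}(w)\|=\|Q_k(w)T_k(w)^{-1}\|\le M\|Q_k(w)\|. \tag{26}$$

Consider the compact sets

$$X_k=\{(a,w)\mid\|a\|\le1,\ \|w\|\le\varepsilon,\ \|Q_k(w)a\|\le t_k\|Q_k(w)\|\}.$$

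For a fixed $w$, the last inequality bounds by $t_k$ the component of $a$ along a leading right singular vector of $Q_k(w)$. By Fubini's theorem, $X_k$ has measure $O(t_k)$. Hence the pairs lying in infinitely many $X_k$ form a null set.

Lipschitz mappings between spaces of equal dimension preserve null sets. By Lemma 4.1(b), the starting points of local sequences assigned such pairs therefore also form a null set.

Take any other local sequence. By (22), $c_k\|e^k\|\to0$, so that $\|e^k\|=o(t_k)$. For large $k$, (22) and (26) give

$$\Pi_kp_k\ge(t_k-\|e^k\|)\|Q_k(w^*)\|\ge\frac{t_k}2\|Q_k(w^*)\|,\qquad\Pi_{k+1}p_{k+1}\le2M\|Q_k(w^*)\|.$$

Thus $p_{k+1}/p_k\le4M/(c_kt_k)\to0$. For $d_k$, use $Q(x,\eta)=\eta$ instead; the case $G=0$ is again trivial. □

Combining this with Theorem 3.1(b) gives the exact threshold.

**Corollary 4.1** *For a linear program as in Theorem 3.1, fix a nondecreasing sequence $\{c_k\}\subset[\bar c,\infty)$. If (25) holds, the primal rate is Q-superlinear for almost every $u^0\in\mathcal U$. Otherwise, it is Q-superlinear only for a null set of $u^0\in\mathcal U$.*

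We next identify the solutions at which there are no exceptional sequences. Write $J=J(0)$. For $r>0$, let $E_r\subset V$ be the space of real vectors that are sums of complex eigenvectors of $J$ with eigenvalues of modulus $r$.

**Theorem 4.3** *Let $f$, $h$ and $g$ have Lipschitz-continuous second derivatives near $\bar x$, and let SOSC and strict complementarity hold at $\bar u$. The following are equivalent.*

*(i) Every local sequence converging to $\bar u$ with $c_k\to\infty$ satisfies $p_{k+1}=o(p_k)$.*

*(ii) Every such sequence satisfies $\Delta_k=O(p_k)$.*

*(iii) No space $E_r$ contains a vector $(0,\eta)$ with $\eta\ne0$.*

*Proof* By (7), (ii) implies (i). In what follows, $Q(x,\eta)=x$ and $S_k=S_k(0)$.

Assume (iii), and apply (22) with $w^*=0$. If $a=0$, then all $v^k$ vanish and there is nothing to prove. Otherwise, decompose $a$ into its nonzero components $a_\nu$ in the complex generalized eigenspaces of $J$.

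On the generalized eigenspace of $\nu$, put $N=J-\nu I$ and $z_j=1/(\nu+1/c_j)$. Let $q$ be the largest integer with $N^qa_\nu\ne0$. Since $N$ is nilpotent,

$$S_k^{-1}a_\nu=\Big(\prod_{j<k}z_j\Big)\exp\Big(-\sum_{j<k}\log(I+z_jN)\Big)a_\nu .$$

As $z_j\to1/\nu$, the coefficient of $N^i$ in this exponential is $(-k/\nu)^i/i!+o(k^i)$. Hence

$$S_k^{-1}a_\nu=\beta_{k,\nu}\left(N^qa_\nu+o(1)\right),\qquad|\beta_{k,\nu}|^{1/k}\to1/|\nu|,$$

where $\beta_{k,\nu}$ is a scalar and $N^qa_\nu$ is an eigenvector.

Let $r$ be the least modulus among the eigenvalues present in $a$. The components of larger modulus are exponentially smaller than those of modulus $r$, and (22) gives $\|S_k^{-1}e^k\|^{1/k}\to0$. Eigenvectors for distinct eigenvalues are linearly independent, so every accumulation point of $v^k/\|v^k\|$ lies in $E_r$. By (iii), none of these points has zero $x$-part. This proves (ii).

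Finally, suppose that (iii) fails, with $b=(0,\eta)\in E_r\setminus\{0\}$. Take $c_k=2^k\bar c$. On $E_r$, the operator $U=rJ^{-1}$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus 1. Its integer powers are therefore bounded, and they return arbitrarily close to the identity for arbitrarily large exponents. Thus the closure $X$ of $\{U^kb\mid k\in\mathbb Z\}$ is compact and does not contain 0, and $\{U^{-k}b\mid k\ge j\}$ is dense in $X$ for each $j$.

It follows that the relatively open sets

$$\{a\in X\mid\|QU^ka\|<1/c_k\text{ for some }k\ge j\}$$

are dense in $X$. By Baire's theorem, there is $\hat a\in X$ such that $\|QU^k\hat a\|<1/c_k$ for all $k$ in an infinite set $\mathcal K$.

Put $Z_k=\prod_{j\ge k}(I+J^{-1}/c_j)=I+O(1/c_k)$, so that $S_k=J^kZ_0Z_k^{-1}$. For small $t>0$, Lemma 4.1(c) provides a local sequence with $(a,w^*)=(tZ_0\hat a,0)$. It converges to $\bar u$, and by (22),

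$$t^{-1}r^k\Pi_kv^k=U^k\hat a+O(1/c_k).$$

Thus, for large $k\in\mathcal K$, we have $v^k\ne0$ and $p_k=O(\|v^k\|/c_k)$.

Along $\mathcal K$ we then have $\|\eta^k\|/\|v^k\|\to1$, while $\|\eta^{k+1}\|=o(\|v^k\|)$ by (7). The equality $\eta^{k+1}-\eta^k=c_kPF(x^{k+1})$ now yields $\|v^k\|=O(c_kp_{k+1})$. Hence $p_{k+1}>0$ and $p_k=O(p_{k+1})$ along $\mathcal K$, so (i) fails. □

*Remark 4.1* Write $H=H(0)$. An eigenvector $(x,\eta)$ of $J$ satisfies $x\ne0$ and $(\nu^2I-\nu H+G^\top G)x=0$; see [2] for the spectra of such matrices.

Suppose that the eigenvalues of $J$ are simple, and that only conjugate eigenvalues share a modulus. Then (iii) can fail only if this equation holds with a nonreal $\nu$ and a real $x\ne0$. Separating real and imaginary parts shows that such an $x$ is an eigenvector of both $H$ and $G^\top G$.

Conversely, let $Hx=\beta x$ and $G^\top Gx=s^2x$, with $x\ne0$ and $|\beta|<2s$. Then $(x,0)$ and $(0,Gx)$ span an invariant plane with nonreal eigenvalues, so (iii) fails. Thus failure of (iii) requires special structure. That structure is present in nondegenerate linear programs, and in projection problems ($H=I$) with $\|G\|>1/2$.

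## 5 Primal Rates under Second-Order Sufficiency Alone

We now drop strict complementarity and return to data with Lipschitz first derivatives. For the basic method, the dual error is bounded by a multiple of the primal one, which explains the primal rates in [5]. The proximal term adds the previous primal error to this bound.

**Proposition 5.1** *Let SOSC hold at $\bar u$. There is $C>0$ such that every local sequence satisfies, for all $k\ge0$,*

$$\Delta_{k+1}\le C\left(p_{k+1}+p_k/c_k\right). \tag{27}$$

*In particular, for each $k$, either $p_{k+1}\le p_k/c_k$ or $p_{k+2}\le2CKp_{k+1}/c_{k+1}$.*

*Proof* Put $\omega^k=\frac{\partial L}{\partial x}(\bar x,\lambda^k,\mu^k)$. Since $\frac{\partial L}{\partial x}(u^{k+1})=(x^k-x^{k+1})/c_k$, Lipschitz continuity gives

$$\left\|\omega^{k+1}-(x^k-\bar x)/c_k\right\|\le C_1p_{k+1}. \tag{28}$$

By Hoffman's lemma [7], the distance to a nonempty polyhedron is bounded by a fixed multiple of the violation of its defining linear constraints. In view of (8), this gives $d_{k+1}\le C_2\|\omega^{k+1}\|$, and (27) follows. The last assertion follows from (27) and (7). □

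Thus slow primal steps never occur twice in a row. The next proof uses a further fact: a very small value of $p_{k+1}/\Delta_{k+1}$ forces $c_k$ to be near one particular number determined by $u^k$. A random choice of $c_k$ makes this unlikely.

**Theorem 5.1** *Let SOSC hold at $\bar u$, and fix any $u^0\in\mathcal U$. Generate a local sequence with*

$$c_k=\chi_k/\rho(u^k),$$

*where $\chi_k$ is uniformly distributed on $[1,2]$ and independent of $(u^0,\dots,u^k)$, stopping if $\rho(u^k)=0$. Then, with probability one, either the method stops at a solution, or $\Delta_{k+1}=O(\Delta_k^2)$ and*

$$p_{k+1}=o(p_k^\theta)\qquad\text{for every }\theta\in[1,4/3).$$

*Proof* By (5), $c_k\ge\bar c$ when $\mathcal U$ is small, and $c_k\Delta_k$ is bounded above and away from zero. Hence (7) gives

$$\Delta_{k+1}=O(\Delta_k^2),\qquad c_k\Delta_{k+1}^{1/2}=O(1). \tag{29}$$

Let $k\ge1$. By (3) and (8),

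$$\|(\lambda^{k+1}-\lambda^k,\mu^{k+1}-\mu^k)\|\le c_k\|(h(x^{k+1}),g_A(x^{k+1}))\|=O(c_kp_{k+1}).$$

Therefore $\|\omega^{k+1}-\omega^k\|=O(c_kp_{k+1})$. Together with (28), this yields

$$\big|\,\|\omega^k\|-p_k/c_k\big|=O(c_kp_{k+1}).$$

Set $\beta_k=\|\omega^k\|/(\rho(u^k)p_k)$ if $p_k>0$, and $\beta_k=0$ otherwise. This number depends only on $u^k$, and in both cases

$$\frac{p_k}{c_k}\,|\chi_k\beta_k-1|=O(c_kp_{k+1}). \tag{30}$$

For $t\le1/2$, the event $|\chi_k\beta_k-1|\le t$ requires $\beta_k\ge1/4$, and it then confines $\chi_k$ to an interval of length at most $8t$. Its probability is thus at most $8t$. By the Borel–Cantelli lemma, with probability one either the method stops, or $|\chi_k\beta_k-1|>k^{-2}$ for all large $k$.

In the latter case, (27) and (30) give $\Delta_{k+1}=O(k^2c_kp_{k+1})$. By (29), $\Delta_{k+1}^{3/2}=O(k^2p_{k+1})$, and so

$$p_{k+2}=O(\Delta_{k+1}^2)=O\big(k^{8/3}p_{k+1}^{4/3}\big).$$

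Since $p_k\le2^{-k}\Delta_0$, the assertion follows. □

*Remark 5.1* By Theorem 3.1(c), the conclusion is false for $\chi_k\equiv1$, even with $\theta=1$. By Proposition 3.1(b), randomization does not in general give a primal Q-quadratic rate. We do not claim that the exponent $4/3$ is optimal.

## 6 Conclusions

Unlike those of the exact basic method, the primal-dual Q-rates of the exact proximal augmented Lagrangian method do not in general pass to the primal sequence. Under SOSC and strict complementarity, the superlinear rate is recovered from almost every nearby starting point when the prescribed penalty parameters grow fast enough. With Lipschitz second derivatives, the condition is $\sum1/c_k<\infty$, and it is sharp among nondecreasing sequences. With Lipschitz first derivatives, geometric growth suffices, but its ratio must depend on the problem.

We have not settled whether strict complementarity can be removed from Theorems 4.1 and 4.2, or what the best exponent in Theorem 5.1 is.
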